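\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ot}{\tilde O}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\xt}{\tilde x}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Noisy Gradient Descent on Diverse ReLU Networks\\ Interpolates at Nearly Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with $n$ hidden units and $d$ inputs has $nd$ hidden weights, so training them can fit $m$ generic real labels only if $n\ge m/d$. For ReLU networks at the standard initialization scale and $m\gg d$, existing convergence proofs need $n\gtrsim m$. Below that width, the region explored by training contains points where an example activates no unit and is invisible to the gradient. Can a gradient method still reach the counting bound?

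We show that it can, up to logarithmic factors, for Gaussian inputs and $d\ll m\ll d^2$. The method is gradient descent with annealed Gaussian noise and a data-independent projection that keeps the units diverse. With $(m/d)\,\mathrm{polylog}(d)$ units it converges geometrically to zero squared loss, whatever the target function. The extended feature matrix stays well conditioned along the whole trajectory, and the limit recovers the best affine approximation of the target. The proof uses noise to limit what the trajectory reveals about any one example, which lets us treat training points as test points.
\end{abstract}

\section{Introduction}

A ReLU network with one hidden layer computes
\[
 f_W(x)=\sum_{k=1}^n u_k\,\sigma(w_k^\top x),\qquad \sigma(z)=\max\{z,0\},
\]
and its weights $w_k\in\RR^d$ are fitted by running a gradient method on
\[
 L(W)=\frac1{2m}\sum_{j=1}^m\big(f_W(x_j)-y_j\big)^2 .
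\]
If $nd<m$, the label vectors that can be fitted form a null set. Experiments suggest that training succeeds soon after $nd$ exceeds $m$ \cite{OS,Raz}. Explaining this is a basic problem in the theory of over-parameterization; see also question Q2 of \cite{MZ}.

Xie, Liang and Song \cite{XLS} proposed an explanation in two parts. First, if the units are diverse, then the Jacobian of the network, which they call the extended feature matrix, is well conditioned, so a small gradient implies a small loss. Second, training should keep the units diverse, either by itself or with the help of a regularizer. They analyzed the first part and asked for an algorithm that guarantees diversity and hence small error.

The Jacobian is now well understood for weights that are independent of the sample \cite{MZ,BAM}. Trained weights are not independent of the sample, and when $n\ll m$ this matters. Turning each unit by an angle of order $d^{-1/2}$ can switch all of them off on one training point. The units remain diverse, but the Jacobian becomes singular. No argument that is uniform over diverse weights can therefore reach the counting bound.

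In this paper we reach that bound, up to logarithmic factors, by combining diversity with noise. More specifically:
\begin{itemize}[leftmargin=*,nosep]
\item We prove that projected gradient descent with annealed noise drives the loss to zero with $n=(m/d)\,\mathrm{polylog}(d)$ units, from the standard Gaussian initialization. The labels may depend on the inputs through any target function.
\item We prove a lower bound of the optimal order on the smallest singular value of the extended feature matrix at every iterate.
\item We identify the function that is learned, up to an error that vanishes as $d$ grows.
\end{itemize}
The result covers sample sizes from nearly linear to nearly quadratic in $d$. It does not settle the problem for gradient descent without noise or without projection.

\section{Related work}

\paragraph{Convergence for ReLU networks.}
The analysis of Du et al.\ \cite{Du} requires width polynomial in $m$. For random inputs and a trained first layer, Oymak and Soltanolkotabi \cite{OS} obtain convergence when $m\ll d^{3/4}n^{1/4}$, and Razborov \cite{Raz} when $m\ll\min\{n,dn^{1/4}\}$. Polaczyk and Cyranka \cite{PC} use width $\tilde\Omega(m^{1.25})$. Dana, Pillaud-Vivien and Bach \cite{DPB} need only logarithmic width, but assume $d\gtrsim m^2$. These papers use neither injected noise nor projection. For Langevin dynamics, Tsipory et al.\ \cite{Tsi} control the Jacobian by a change of measure based on the Gibbs distribution. They allow general separated inputs, assume smooth activations, and reach zero loss at width $\tilde\Omega(m^2)$ by eventually removing the noise, as we also do.

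\paragraph{Networks of nearly minimal size.}
Montanari and Zhong \cite{MZ} show that the linearized network interpolates when $nd\gg m$, and compute its test error. Bombari, Amani and Mondelli \cite{BAM} bound the Jacobian of deep smooth networks at initialization. They deduce convergence from a duplicated and enlarged initialization, which forces the lazy regime of \cite{COB}. Daniely \cite{Dan1,Dan2} shows that gradient methods memorize the signs of random labels with $\Ot(m/d)$ units. Bubeck et al.\ \cite{BELM} construct small interpolating networks directly.

\paragraph{Tools.}
That private algorithms do not overfit is a principle of adaptive data analysis \cite{Dwork}, and the stability of Langevin dynamics has been used to prove generalization \cite{Mou}. We use the same likelihood-ratio calculation \cite{Abadi,Mir} to prove that an algorithm fits every label. Leave-one-out analyses of gradient descent, such as \cite{MWCC}, compare two trajectories pathwise and rely on smoothness. We compare only their laws, so the discontinuity of the ReLU gradient does no harm. We also adapt the barrier method of \cite{BSS,SV} and Tanaka's estimate for reflection in convex sets \cite{Tan}.

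\section{Problem setting and preliminaries}

The pairs $(x_j,y_j)$, $j\le m$, are independent, with $x_j\sim N(0,I_d)$ and $\EE\exp(y_j^2/Y^2)\le2$ for some $Y\ge1$. No relation between $x_j$ and $y_j$ is assumed. This covers noisy values of a target function, random labels, and bounded labels fixed in advance.

As in \cite{XLS}, the output weights are fixed signs. We take $n$ even and $u\in\{\pm n^{-1/2}\}^n$ with $\sum_ku_k=0$. The matrix $W\in\RR^{n\times d}$ has rows $w_k$. The initial matrix $W_0$ has independent $N(0,1/d)$ entries and is independent of the sample.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. We set $\sigma'(0)=0$ and $\sgn=2\sigma'-1$. Put
\[
 \ell=\log d,\qquad \eta=\frac dm,\qquad \gamma=\max\Big\{\frac dm,\ \frac m{nd},\ \frac nd\Big\}.
\]
Constants $c,C$ may depend on $Y$, except in exponents, where they are absolute. The notation $\Ot$ hides a factor $C\ell^{C}$. We write $\ngl$ for a \emph{negligible} quantity, meaning one of norm $\Ot(\gamma^c)$. We will assume $\gamma\le\ell^{-C_0}$, with $C_0$ chosen last, so that all negligible quantities below tend to zero with $d$. Note that $1/n\le\gamma^2$ and $m\le d^2$.

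\subsection{First order condition}\label{sec:foc}

Let $r_j=f_W(x_j)-y_j$ and $\phi_W(x)=(u\circ\sigma'(Wx))\,x^\top$. The extended feature matrix $D(W)\in\RR^{nd\times m}$ has columns $\phi_W(x_j)$, and $\nabla L=Dr/m$. Its smallest singular value is $s_m(D)$.

The obstacle mentioned in the introduction is the matrix
\begin{equation}\label{eq:dead}
 W=W_0-(W_0x_1+\mathbf 1)\,x_1^\top/\|x_1\|^2 .
\end{equation}
It satisfies $Wx_1=-\mathbf 1$, so the first column of $D$ vanishes in a neighborhood of $W$. Yet $\|W-W_0\|_F=O(\sqrt{n/d})$, while the linearized network must move a distance of order $\sqrt{m/d}$ to fit random labels. This is why a bound on $s_m(D)$ over a Frobenius ball around $W_0$ gives convergence only when $n\gtrsim m$.

\subsection{Affine and nonlinear parts}

Let $\xt=(1,x)$. Since $\sigma(z)=(z+|z|)/2$, we have $f_W(x)=a(W)^\top\xt+h_W(x)$, where
\[
 a(W)=\big(\mu(W),\tfrac12W^\top u\big),\qquad \mu(W)=\frac1{\sqrt{2\pi}}\sum_ku_k\|w_k\|,\qquad h_W(x)=\tfrac12u^\top|Wx|-\mu(W).
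\]
The function $h_W$ is even and centered, hence orthogonal to all affine functions. Its gradient in $W$ is
\[
 \psi_W(x)=\tfrac12(u\circ\sgn Wx)\,x^\top-\nabla\mu(W).
\]
Put $a^*=\frac1m\sum_j\EE[y_j\xt_j]$, so that $\|a^*\|\le Y$. For identically distributed pairs, $a^{*\top}\xt$ is the best affine predictor of $y$.

\subsection{Diverse weights and the algorithm}

Let $Q=I-uu^\top$ and
\[
 \Gc=\{W:\ \|Q(W-W_0)\|\le1/4\}.
\]
The rows of $W_0$ are nearly orthonormal. In $\Gc$ the signed sum $W^\top u$ is free, and all combinations of units orthogonal to it remain well conditioned. The set is convex and does not depend on the sample. The Frobenius projection $\Pi$ onto $\Gc$ keeps $W^\top u$ and clips the singular values of $Q(W-W_0)$ at $1/4$.

The noise is halved every $B$ steps and is turned off at time $T$:
\[
 B=\lceil 8m/d\rceil,\qquad T=B\lceil4\log_2d\rceil,\qquad \tau_t=2^{-\lfloor t/B\rfloor}\ell^{-2}.
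\]
With independent matrices $\Xi_t$ of independent $N(0,\tau_t^2/m)$ entries, the iteration is
\begin{equation}\label{eq:alg}
 W_{t+1}=\begin{cases}\Pi\big(W_t-\nabla L(W_t)+\Xi_t\big),&t<T,\\ W_t-\nabla L(W_t),&t\ge T.\end{cases}
\end{equation}

\section{Main results}

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all $d\ge d_0(Y)$. Suppose
\[
 m\ge d\log^{C_0}d\qquad\text{and}\qquad \frac md\log^{C_0}d\ \le\ n\ \le\ \frac d{\log^{C_0}d}.
\]
Then, with probability at least $1-d^{-10}$, the iteration \eqref{eq:alg} satisfies
\begin{align*}
 \max_j|f_{W_t}(x_j)-y_j|&\le2^{-\lfloor t/B\rfloor}\log d&&(t\le T),\\
 L(W_t)&\le d^{-6}\Big(1-\frac d{10m}\Big)^{t-T}&&(t\ge T).
\end{align*}
The weights converge to a limit $W_\infty$ that fits every label exactly, and for $x\sim N(0,I_d)$,
\[
 \big\|f_{W_\infty}(x)-a^{*\top}\xt-h_{W_0}(x)\big\|_{L^2}\le C/\log d .
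\]
\end{theorem}

\paragraph{Remark 1.}
The width is optimal up to the logarithmic factor. The map $W\mapsto(f_W(x_j))_j$ is Lipschitz, so if $nd<m$ it almost surely misses a vector of independent Gaussian labels. Loss $\varepsilon$ is reached in $O\big((m/d)\log(d/\varepsilon)\big)$ steps, and the width does not depend on $\varepsilon$.

\paragraph{Remark 2.}
The term $h_{W_0}$ is inherited from the initialization, and its $L^2$ norm is at most $\|W_0\|/2$ by the Gaussian Poincar\'e inequality. Multiplying $W_0$, the noise and the radius of $\Gc$ by a constant $\alpha\in(0,1]$ is equivalent, by homogeneity, to dividing the labels by $\alpha$. The limit is then within $\alpha$ of $a^{*\top}\xt$ in $L^2$ for large $d$. So an affine target is learned to any fixed accuracy while the label noise is interpolated. This agrees with what \cite{MZ} find for the linearized network when $m\ll d^2$.

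\paragraph{Remark 3.}
The matrix \eqref{eq:dead} lies in $\Gc$. The projection does not remove such points, and the proof has to show that the trajectory avoids them.

\section{Analysis roadmap}

The proof also gives the following bound, which is used once the noise is off.

\begin{theorem}[Smallest singular value]\label{thm:sv}
Under the assumptions of Theorem~\ref{thm:main}, and on the same event, $s_m(D(W_t))^2\ge d/6$ for all $t\ge0$.
\end{theorem}

Every column of $D$ has squared norm $O(d)$, so the order is optimal.

\paragraph{Intuition.}
Fix an example $i$ and follow its residual for $B$ steps. The example's own gradient lowers the residual by a constant factor. The other examples move $W$ much further, by about $\sqrt{m/d}$ times the size of the residuals. For diverse weights, a move of Frobenius norm $\Delta$ changes $h_W$ at a \emph{fresh} input by only about $\Delta/\sqrt n$. If $x_i$ were fresh, the other examples would therefore disturb it by the small relative amount $\sqrt{m/(nd)}$.

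The noise makes $x_i$ fresh enough. While its residual is at most a polylogarithmic multiple of the noise level, deleting example $i$ changes the law of the whole trajectory by a likelihood ratio of size $\exp(\mathrm{polylog}\,d)$. Concentration bounds absorb this at a polylogarithmic cost. The residual then decays as fast as the noise, so the argument can continue. The affine part of $f_W$ is far more sensitive to $W$ than $h_W$ is. It is handled separately, using the fact that it equilibrates within a few steps.

\paragraph{Outline.}
Section~\ref{sec:fresh} collects the probabilistic estimates. The rest of the argument is deterministic. Section~\ref{sec:res} bounds the residuals, Section~\ref{sec:sv} bounds $s_m(D)$, and Section~\ref{sec:final} completes both proofs. Two lemmas are proved in the appendix.

\section{Treating training points as fresh points}\label{sec:fresh}

\subsection{Diverse networks at a fresh input}

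Suppose that the singular values of $W_0$ lie in $[0.9,1.1]$. Let $R=10(Y+1)$ and define the convex set
\[
 \Dc=\{W:\ \|Q(W-W_0)\|\le1/3,\ \|W^\top u\|\le R\}.
\]
Every $W\in\Dc$ satisfies $\|W^\top v\|\ge\|v\|/2$ for $v\perp u$, and its rows are within $1/3+(R+2)/\sqrt n$ of those of $W_0$. Hence
\begin{equation}\label{eq:div}
 \|W\|\le R+2,\qquad \tfrac12\le\|w_k\|\le\tfrac32,\qquad WW^\top+uu^\top\succeq cI .
\end{equation}
The rows of $\nabla\mu(W)$ are $u_kw_k/(\sqrt{2\pi}\|w_k\|)$, so on $\Dc$,
\begin{equation}\label{eq:mu}
 \|\nabla\mu\|_F^2=\frac1{2\pi},\qquad\|\nabla\mu\|\le\frac C{\sqrt n},\qquad\|\nabla\mu(W)-\nabla\mu(W')\|_F\le\frac{C\|W-W'\|_F}{\sqrt n}.
\end{equation}
Write $\omega(z,\delta)=|z+\delta|-|z|-\delta\sgn z$ for the error in linearizing $|z|$, applied entrywise to vectors.

\begin{lemma}\label{lem:fresh}
Let $W\in\Dc$ and $q\ge2$, and let $x\sim N(0,I_d)$ and $g\sim N(0,I_n)$ be independent.
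\begin{enumerate}[label=(\alph*),nosep]
\item For every matrix $U$, $\ \|\langle\psi_W(x),U\rangle\|_{L^q}\le C(q+\ell)\|U\|_F/\sqrt n$.
\item For $0<s\le1$, the variable $u^\top\omega(Wx,sg)$ is within $Cs(\sqrt{sq}+q/\sqrt n)$ of its mean with probability at least $1-2e^{-q}$.
\item With probability at least $1-e^{-q}$, at most $q+C$ units have $|w_k^\top x|\le1/n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fresh}. Integrating (a) along a segment gives, for $W,W'\in\Dc$,
\begin{equation}\label{eq:hlip}
 \|h_W-h_{W'}\|_{L^q}\le C(q+\ell)\|W-W'\|_F/\sqrt n .
\end{equation}

\subsection{Deleting one example}

Let $\Lambda=\ell^3$. For the analysis only, we modify the first $T$ steps of \eqref{eq:alg}. Let $G_{j,t}$ be $r_j\phi_{W_t}(x_j)$, scaled down if necessary to have Frobenius norm at most $2\Lambda\tau_t\sqrt d$, and set
\[
 V_{t+1}=W_t-\frac1m\sum_jG_{j,t}+\Xi_t,\qquad W_{t+1}=\Pi(V_{t+1}).
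\]
We will show that, with high probability, no term is ever scaled down. On that event the two iterations coincide.

Let $\Fc_i$ be generated by $W_0,V_1,\dots,V_T$ and all examples except the $i$-th. Let $\PP$ be the joint law of the sample and the trajectory. Let $\QQ_i$ be the law obtained by omitting $G_{i,t}$ from every update. Under $\QQ_i$, the input $x_i$ is independent of $\Fc_i$.

\begin{lemma}\label{lem:com}
Let $K=4\Lambda^2\eta T$. For every event $\mathcal E$, $\ \PP(\mathcal E)\le e^{K/2}\,\QQ_i(\mathcal E)^{1/2}$.
\end{lemma}

\begin{proof}
Given the sample and the past, $V_{t+1}$ is Gaussian with covariance $(\tau_t^2/m)I$ under both laws, and the means differ by $G_{i,t}/m$. The one-step likelihood ratio thus has conditional second moment $\exp(\|G_{i,t}\|_F^2/(m\tau_t^2))\le\exp(4\Lambda^2\eta)$ under $\QQ_i$. Hence $\EE_{\QQ_i}(d\PP/d\QQ_i)^2\le e^K$, and Cauchy--Schwarz gives the claim.
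\end{proof}

From now on $q=2K\asymp\ell^7$. An event of $\QQ_i$-probability $O(e^{-q})$ has $\PP$-probability $O(e^{-K/2})$, which allows a union bound over polynomially many events.

\subsection{The good event}

We abbreviate $h_t=h_{W_t}$, $\psi_t=\psi_{W_t}$ and $a_t=a(W_t)$, and write $r(t)$ for the residual vector. Define
\[
 N_t=W_0+\sum_{t'<t}\Xi_{t'},\qquad S=\frac1m\sum_j\xt_j\xt_j^\top,\qquad \Gamma=\diag\Big(\frac1{2\pi},\frac14,\dots,\frac14\Big),\qquad\bar a_t=a^*+(I-\Gamma)^t(a_0-a^*).
\]
Let $b_t$ and $\bar b_t$ be the last $d$ coordinates of $a_t$ and $\bar a_t$. Both $N_t$ and $\bar a_t$ are independent of the sample. A \emph{window} is a pair $(t_0,t)$ with $t_0$ a multiple of $B$ and $t_0<t\le\min\{t_0+B,T\}$. In a window we write $\tau=\tau_{t_0}$.

The following standard bounds hold for all indices and all times up to $T$, with probability at least $1-d^{-11}$.
\begin{enumerate}[label=(A\arabic*)]
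\item The singular values of $W_0$ lie in $[0.9,1.1]$, $\|S-I\|=\ngl$, and $|x_i^\top x_j-d\,\mathbf 1_{i=j}|\le C\sqrt{d\ell}$.
\item $\|\Xi_t\|\le C\tau_t\sqrt\eta$, and $\|N_t-N_{t'}\|\le C\tau_{t'}$ for $t'\le t$. The vector of row norms of $N_t$ is $\rho_t\mathbf 1+\ngl$, where $\rho_t^2=1+\eta\sum_{t'<t}\tau_{t'}^2$. Also $\mu(W_t+\Xi_t)$ is within $\tau_t\sqrt\eta$ of its mean over $\Xi_t$.
\item $\frac1m\sum_j(y_j-h_{N_t}(x_j))\xt_j=a^*+\ngl$, and $|r_i(0)|+|(\bar b_t-b_0)^\top x_i|\le C\sqrt\ell$.
\item A negligible fraction of the entries of $N_tx_i$ lie in $[-\gamma^{1/4},\gamma^{1/4}]$. There are deterministic numbers $\kappa_{tt'}=\frac14+O(\tau_0)$ such that, for $j\ne i$,
\[
 \tfrac1{2n}\langle\sgn N_tx_i,\sigma'(N_{t'}x_i)\rangle=\kappa_{tt'}+\ngl,\qquad\tfrac1n\langle\sgn N_tx_i,\sgn N_tx_j\rangle=\ngl .
\]
\item In a window, put $\zeta_i=\frac12(u\circ\sgn W_{t_0}x_i)^\top(N_t-N_{t_0})x_i$. Each $|\zeta_i|$, and also $\|\frac1m\sum_i\zeta_i\xt_i\|$, is at most $C\sqrt\ell$ times its root mean square given the sample and $W_{t_0}$.
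\end{enumerate}
Here (A1) and (A2) are Gaussian concentration and norm bounds \cite{Ver}. The first part of (A3) is Bernstein's inequality over a net of the sphere, conditionally on $N_t$, and the second is a sub-Gaussian tail bound. For (A4), condition on the inputs and apply Hoeffding's inequality to the independent rows; $\kappa_{tt'}=\frac14-\frac1{2\pi}\arccos(\rho_{t\wedge t'}/\rho_{t\vee t'})$. The variables in (A5) are conditionally centered Gaussian.

For $t_0\le t$ define
\[
 W^{(i)}_{t_0,t}=W_{t_0}+(N_t-N_{t_0})+O^{(i)}_{t_0,t},\qquad O^{(i)}_{t_0,t}=-\frac1m\sum_{t_0\le t'<t}G_{i,t'} .
\]
This matrix is $\Fc_i$-measurable, because $\Xi_t-G_{i,t}/m=V_{t+1}-W_t+\frac1m\sum_{j\ne i}G_{j,t}$. Under $\QQ_i$ the right side is exactly the injected noise.

Lemmas~\ref{lem:fresh} and~\ref{lem:com} give the next five bounds, with total failure probability at most $d^{-11}$. They hold for every $i$ and for any polynomial number of $\Fc_i$-measurable choices of $W,W',U$ and $\mathsf M\succeq0$, whenever the weight matrices involved lie in $\Dc$.
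\begin{enumerate}[label=(B\arabic*)]
\item $\langle\psi_t(x_i),\mathsf M\psi_t(x_i)\rangle\le\Ot(\tr\mathsf M/n)$. In particular, $|\langle\psi_t(x_i),U\rangle|\le\Ot(\|U\|_F/\sqrt n)$.
\item $|h_W(x_i)-h_{W'}(x_i)|\le\Ot(\|W-W'\|_F/\sqrt n)$.
\item $\|Ux_i\|\le\Ot(\|U\|_F)$.
\item In a window, $\frac12u^\top\omega\big(W_{t_0}x_i,(W^{(i)}_{t_0,t}-W_{t_0})x_i\big)=\chi+O(\tau\sqrt{\tau q})+\ngl\cdot\tau$, where $\chi$ does not depend on $i$.
\item At most $\Ot(1)$ entries of $W_Tx_i$ lie in $[-1/n,1/n]$.
\end{enumerate}
For (B1), diagonalize $\mathsf M$ and use Lemma~\ref{lem:fresh}(a) with the inequalities of Minkowski and Markov. The same reasoning gives (B2) from \eqref{eq:hlip}, and (B3) from Gaussian moments. Part (c) of the lemma gives (B5).

For (B4), under $\QQ_i$ the second argument of $\omega$ equals $s(\|x_i\|/\sqrt d)g$. Here $s^2=(t-t_0)\eta\tau^2\le9\tau^2$, and $g$ is standard Gaussian and independent of $(W_{t_0},x_i)$. Since $\omega$ is $2$-Lipschitz in that argument, dropping the factor $\|x_i\|/\sqrt d$ costs at most $Cs\sqrt{qn/d}$, except with probability $O(e^{-q})$. Now apply Lemma~\ref{lem:fresh}(b). The mean in that lemma depends only on $W_{t_0}$ and $s$.

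We assume (A1)--(A5) and (B1)--(B5) for the rest of the proof. By (A1), for all $v\in\RR^m$,
\begin{equation}\label{eq:avg}
 \Big\|\frac1m\sum_jv_j\xt_j\Big\|\le2\|v\|_\infty .
\end{equation}

\section{Bounding the residuals}\label{sec:res}

Let $Z_t=W_t-N_t$ be the displacement that is not due to noise. Let $\nabla_t=\frac1m\sum_jG_{j,t}$ be the gradient step and $\Theta_t=W_{t+1}-V_{t+1}$ the projection step. The next lemma, proved in Appendix~\ref{app:proj}, controls the projection.

\begin{lemma}\label{lem:proj}
Suppose $\sum_{t<t_2}\|\nabla_t\|_F\le M$. Then $\|Z_t\|_F\le M$ for $t\le t_2$. Let $t_1<t_2$ and $P=\sum_{t_1\le t<t_2}\|\nabla_t\|_F$, and suppose $\|N_t-N_{t_1}\|\le\nu$ for $t_1\le t\le t_2$, where $0<\nu\le1/16$. Then
\[
 \|Z_{t_2}-Z_{t_1}\|_F\le C(\nu M+P),\qquad\sum_{t_1\le t<t_2}\|\Theta_t\|_*\le CM(\nu M+P).
\]
\end{lemma}

We take $M=\gamma^{-1/8}\eta^{-1/2}$. Then
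\begin{equation}\label{eq:M}
 M/\sqrt n\le\gamma^{3/8},\qquad\eta M\le\gamma^{3/8},\qquad\Ot(\sqrt\eta)=\ngl\cdot\eta M .
\end{equation}
Let $p_t=\frac1m\sum_jr_j(t)\xt_j$ be the correlation of the residual with the affine functions.

\begin{proposition}\label{prop:res}
For all $t\le T$,
\begin{equation}\label{eq:ind}
 \|r(t)\|_\infty\le\Lambda\tau_t,\qquad\sum_{t'<t}\|\nabla_{t'}\|_F\le M/2,\qquad\|p_t\|+\|W_t^\top u\|\le R/2,
\end{equation}
and $\|r(t)\|_\infty\le\Lambda\tau_t/2$ when $B$ divides $t$. Moreover $a_t=\bar a_t+\ngl$.
\end{proposition}

\begin{proof}
By (A1)--(A3), $\|a_0\|\le0.6$ and $p_0=a_0-a^*+\ngl$. Since $\Lambda\tau_0=\ell$, the bounds hold at time $0$. Assume \eqref{eq:ind} and the bound at multiples of $B$ up to some time $t_*<T$. We prove all claims up to time $t_*+1$. The hidden constants below depend only on these hypotheses, so they do not grow with $t_*$. Since $\|\phi_W(x_j)\|_F\le2\sqrt d$, no term is scaled down at times $t\le t_*$, and $\nabla_t=\nabla L(W_t)$ there.

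\medskip\noindent\textbf{Step 1: the gradient.}
Let $t\le t_*$ and write $p_t=(p^0,p')$ with $p'\in\RR^d$. Then
\begin{equation}\label{eq:grad}
 \nabla_t=p^0\,\nabla\mu(W_t)+\tfrac12u\,p'^\top+\tfrac1mH,\qquad H=\sum_jr_j\psi_t(x_j).
\end{equation}
Put $\varrho=\|r(t)\|_\infty$. We have $\|\psi_t(x_i)\|_F\le\sqrt d$, and $H-r_i\psi_t(x_i)$ is $\Fc_i$-measurable. So (B1) gives
\[
 \|H\|_F^2=\sum_ir_i\langle\psi_t(x_i),H\rangle\le md\varrho^2+\Ot\Big(\frac{m\varrho}{\sqrt n}\Big)\big(\|H\|_F+\varrho\sqrt d\big).
\]
As $m/\sqrt n\le\sqrt{\gamma md}$, it follows that $\|H\|_F\le2\varrho\sqrt{md}$. Therefore
\begin{equation}\label{eq:gradbd}
 \tfrac1m\|H\|_F\le2\Lambda\tau_t\sqrt\eta,\qquad\|\nabla_t\|_F\le\|p_t\|+2\Lambda\tau_t\sqrt\eta .
\end{equation}
In particular $\|\nabla_t\|_F\le R\le M/2$, so Lemma~\ref{lem:proj} applies up to time $t_*+1$. By \eqref{eq:mu} and \eqref{eq:grad}, $\|Q\nabla_t\|=\ngl$. Hence $W_t+\Xi_t$, $V_{t+1}$ and $W_{t+1}$ all lie in $\Dc$.

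\medskip\noindent\textbf{Step 2: the affine residual contracts.}
We follow $a(W)$ through the three parts of an update.

\emph{Noise.} The last $d$ coordinates move by at most $\|\Xi_t\|$. The mean change of $\mu$ is $(2\pi)^{-1/2}\sum_ku_kJ(\|w_k\|)$, where $J(\rho)=\EE\|\rho e_1+\xi\|-\rho$ and $\xi$ is a row of $\Xi_t$. For $\rho\ge1/2$,
\[
 |J'(\rho)|=\EE\big[1-\cos\angle(e_1,\rho e_1+\xi)\big]\le2\EE\|\xi\|^2/\rho^2\le8\tau_t^2\eta .
\]
The vector of row norms of $W_t$ is within $2M$ of $\rho_t\mathbf 1$, and $\sum_ku_k=0$. So the mean change is at most $C\tau_t^2\eta M$. With (A2), the noise moves $a$ by at most $C\tau_t\sqrt\eta+C\tau_t^2\eta M$.

\emph{Gradient.} By \eqref{eq:mu}, the derivative of $a$ at $W_t$ maps the first two terms of \eqref{eq:grad} to $\Gamma p_t+O(\|p_t\|/\sqrt n)$. This derivative has norm at most one, and it changes negligibly between $W_t$ and the segment from $W_t+\Xi_t$ to $V_{t+1}$. So the gradient step moves $a$ by $-\Gamma p_t+\ngl\cdot\|p_t\|+\Ot(\tau_t\sqrt\eta)$.

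\emph{Projection.} It leaves $W^\top u$ fixed, and by \eqref{eq:mu} it changes $\mu$ by at most $C\|\Theta_t\|_*/\sqrt n$.

Since $\Pi$ is nonexpansive, $\|W_{t+1}-W_t\|_F\le\|\nabla_t\|_F+\sqrt n\|\Xi_t\|$. By (B2), each $h_t(x_j)$ changes by at most $\ngl\cdot\|p_t\|+\Ot(\tau_t\sqrt\eta)$. We insert these estimates into the identity
\begin{equation}\label{eq:p}
 p_t=Sa_t+\frac1m\sum_j\big(h_t(x_j)-y_j\big)\xt_j
\end{equation}
and use \eqref{eq:avg} and \eqref{eq:M}. This gives
\begin{equation}\label{eq:prec}
 \|p_{t+1}-(I-\Gamma)p_t\|\le\ngl\cdot\|p_t\|+o(\tau_t\eta M)+C\|\Theta_t\|_*/\sqrt n .
\end{equation}
Lemma~\ref{lem:proj} for a single step, with $\nu=C\tau_t\sqrt\eta$, gives $\|\Theta_t\|_*/\sqrt n\le C\gamma^{3/8}(\gamma^{-1/8}\tau_t+\|\nabla_t\|_F)$. The right side of \eqref{eq:prec} is thus $\ngl\cdot(\|p_t\|+\tau_t)$. Now $\|I-\Gamma\|<0.85$, and $\tau_t$ halves only every $B\ge8/\gamma$ steps. So for $t\le t_*+1$,
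\begin{equation}\label{eq:pbd}
 \|p_t\|\le0.9^t\|p_0\|+\ngl\cdot\tau_t,\qquad p_t=(I-\Gamma)^tp_0+\ngl .
\end{equation}
For $t\ge B$ the first bound reads $\|p_t\|\le\ngl\cdot\tau_t$.

\medskip\noindent\textbf{Step 3: path length.}
Consider a window $(t_0,t)$ with $t\le t_*+1$, and let $P=\sum_{t_0\le t'<t}\|\nabla_{t'}\|_F$. By \eqref{eq:pbd}, $\|p_{t_0}\|=o(\tau M)$. Sum \eqref{eq:prec} over the window, which has $O(1/\eta)$ steps, and use \eqref{eq:gradbd}. Then apply Lemma~\ref{lem:proj} with $\nu=C\tau$:
\[
 P\le o(\tau M)+\frac C{\sqrt n}\sum_{t_0\le t'<t}\|\Theta_{t'}\|_*\le o(\tau M)+C\gamma^{3/8}(\tau M+P).
\]
Hence
\begin{equation}\label{eq:path}
 P\le\tau M,\qquad\|Z_t-Z_{t_0}\|_F\le C\tau M .
\end{equation}
The total path length is at most $2\tau_0M\le M/2$, which is the second claim in \eqref{eq:ind}.

\medskip\noindent\textbf{Step 4: activation patterns and the affine part.}
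For $t_0\le t\le t_*+1$, the part of the update due to example $i$ satisfies
\begin{equation}\label{eq:own}
 \|O^{(i)}_{t_0,t}\|_F\le\frac{C\Lambda\tau_{t_0}}{\sqrt d},\qquad O^{(i)}_{t_0,t}x_i=-\frac{\|x_i\|^2}m\sum_{t_0\le t'<t}r_i(t')\,u\circ\sigma'(W_{t'}x_i).
\end{equation}
So $W^{(i)}_{t_0,t}\in\Dc$, and the entries of $O^{(i)}_{t_0,t}x_i$ are $\Ot(n^{-1/2})$, hence at most $\gamma^{1/4}$. The matrix $W_t-W^{(i)}_{0,t}=Z_t-O^{(i)}_{0,t}$ is $\Fc_i$-measurable and has Frobenius norm at most $2M$. By (B3),
\[
 \|W_tx_i-N_tx_i\|\le\Ot(M)\le\Ot(\gamma^{3/8}\sqrt n).
\]
At most $\Ot(\gamma^{1/4}n)$ entries of this difference exceed $\gamma^{1/4}$. By (A4), the signs of $W_tx_i$ and $N_tx_i$ differ on a negligible fraction of units. The two displayed estimates in (A4) therefore remain true when any $N$ is replaced by the corresponding $W$.

By (B2), $h_t(x_i)$ is negligibly far from the value of $h$ at $W^{(i)}_{0,t}=N_t+O^{(i)}_{0,t}$. Linearize the absolute values at $N_tx_i$. The linearization is exact outside a negligible fraction of units, and each exceptional unit contributes $\Ot(1/n)$. With \eqref{eq:own} and (A4),
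\[
 h_t(x_i)=h_{N_t}(x_i)-\eta\sum_{t'<t}\kappa_{tt'}r_i(t')+\ngl .
\]
The coefficients $\kappa_{tt'}$ do not depend on $i$. So \eqref{eq:p}, \eqref{eq:avg} and (A3) give
\[
 p_t=Sa_t-a^*-\eta\sum_{t'<t}\kappa_{tt'}p_{t'}+\ngl .
\]
The sum is negligible by \eqref{eq:pbd}. Thus $a_t=a^*+p_t+\ngl=\bar a_t+\ngl$. In particular $\|p_t\|\le Y+2$ and $\|W_t^\top u\|=2\|b_t\|\le2(Y+1)$, which is the third claim in \eqref{eq:ind}.

\medskip\noindent\textbf{Step 5: one residual in one window.}
Consider a window $(t_0,t)$ with $t\le t_*+1$. Write $f_{W_t}(x)=b_t^\top x+\frac12u^\top|W_tx|$. We compute the change of the second term at $x_i$ in two moves, through $W'=W^{(i)}_{t_0,t}$.

From $W_{t_0}$ to $W'$, the change is its linearization plus the remainder in (B4). By \eqref{eq:own} and Step 4, the linearization is $\zeta_i-\eta\sum_{t_0\le t'<t}\kappa_{t_0t'}r_i(t')+\ngl\cdot\tau$.

From $W'$ to $W_t$, the weights move by $Z_t-Z_{t_0}-O^{(i)}_{t_0,t}$, which has Frobenius norm at most $C\tau M$ by \eqref{eq:path}. By (B2), the change is $\mu(W_t)-\mu(W')+\ngl\cdot\tau$. By \eqref{eq:own}, $\mu(W')=\mu(W_{t_0}+N_t-N_{t_0})+\ngl\cdot\tau$.

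So there is a number $\alpha$, the same for all $i$, such that
\begin{equation}\label{eq:local}
 r_i(t)-r_i(t_0)=\alpha+(b_t-b_{t_0})^\top x_i+\zeta_i-\eta\sum_{t_0\le t'<t}\kappa_{t_0t'}r_i(t')+O(E),\qquad E=\tau\sqrt{\tau q}+\ngl\cdot\tau .
\end{equation}
Note that $E\le C\ell^{5/2}\tau=o(\Lambda\tau)$. We claim that the first three terms on the right are also $o(\Lambda\tau)$.

By (A5), $|\zeta_i|\le C\tau\sqrt\ell$. The conditional mean square of $\|\frac1m\sum_i\zeta_i\xt_i\|$ equals
\[
 \frac{(t-t_0)\tau^2}{4m^3}\sum_{i,j}\frac{\langle\sgn W_{t_0}x_i,\sgn W_{t_0}x_j\rangle}n\,(x_i^\top x_j)(\xt_i^\top\xt_j)\le C\tau^2(\eta+\ell\cdot\ngl),
\]
by (A1) and Step 4. So $\frac1m\sum_i\zeta_i\xt_i=\ngl\cdot\tau$. Multiply \eqref{eq:local} by $\xt_i/m$ and sum over $i$ to get
\begin{equation}\label{eq:aff}
 |\alpha|+\|b_t-b_{t_0}\|\le C\max_{t_0\le t'\le t}\|p_{t'}\|+CE .
\end{equation}

If $t_0=0$, then $\Lambda\tau=\ell$ and \eqref{eq:aff} gives $|\alpha|\le C\sqrt\ell$. Also $b_t-\bar b_t$ is negligible and $\Fc_i$-measurable, so (B3) and (A3) give $|(b_t-b_0)^\top x_i|\le C\sqrt\ell$.

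If $t_0\ge B$, the right side of \eqref{eq:aff} is $O(E)$ by \eqref{eq:pbd}, which bounds $\alpha$. Step 4 gives a second bound $\|b_t-b_{t_0}\|\le\delta$ with $\delta$ negligible. Since $\min\{\delta,\tau^{3/2}q^{1/2}\}\le\tau(\delta q)^{1/3}$, the two bounds together give $\|b_t-b_{t_0}\|\le\ngl\cdot\tau$. By (B3), $(b_t-b_{t_0})^\top x_i=\ngl\cdot\tau$. This proves the claim.

\medskip\noindent\textbf{Step 6: closing the induction.}
As $\kappa_{t_0t'}=\frac14+o(1)$, equation \eqref{eq:local} becomes
\[
 r_i(t)=r_i(t_0)-\frac\eta4\sum_{t_0\le t'<t}r_i(t')+e_i(t),\qquad|e_i(t)|\le\Lambda\tau/20,
\]
with $e_i(t_0)=0$. The sequence $v_t=r_i(t)-e_i(t)$ obeys $v_{t+1}=(1-\frac\eta4)v_t-\frac\eta4e_i(t)$. Therefore
\[
 |r_i(t)|\le(1-\eta/4)^{t-t_0}\,\Lambda\tau/2+\Lambda\tau/10 .
\]
This is at most $\Lambda\tau$ throughout the window. At $t=t_0+B$ it is at most $(e^{-2}/2+1/10)\Lambda\tau\le\Lambda\tau/4=\Lambda\tau_t/2$. The induction is complete.
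\end{proof}

In particular no gradient term is scaled down, so from here on $W_t$ is the iterate of \eqref{eq:alg}.

\section{Bounding the smallest singular value}\label{sec:sv}

\begin{lemma}\label{lem:sv}
For all $t\le T$, $\ s_m(D(W_t))^2\ge d/5$.
\end{lemma}

\begin{proof}
Let $\mathsf P$ project onto the orthogonal complement of $\nabla\mu(W_t)$ and of all matrices $ue^\top$, $e\in\RR^d$. The columns of $\Psi=\mathsf PD(W_t)$ are $\mathsf P\psi_t(x_j)$. It suffices to show that $\mathsf K=\Psi^\top\Psi/d\succeq I/5$. By (B1) with $\mathsf M=I-\mathsf P$, whose trace is at most $d+1$, we have $\mathsf K_{ii}=\frac14+\ngl$.

Let $z$ increase from $-1$ to $1/5$ in steps of $1/(50m)$. We claim that at each such $z$,
\[
 \mathsf K\succ zI\qquad\text{and}\qquad\tr(\mathsf K-zI)^{-1}\le25m .
\]
This is clear at $z=-1$. If it holds at one point, then every eigenvalue exceeds that point by at least $1/(25m)$. At the next point $z$ we thus have $\mathsf K\succ zI$ and $\tr(\mathsf K-zI)^{-1}\le50m$. Let a subscript $-i$ denote deletion of example $i$. The Schur complement formula gives
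\[
 \frac1{[(\mathsf K-zI)^{-1}]_{ii}}=\mathsf K_{ii}-z-\frac1d\langle\psi_t(x_i),\mathsf M\psi_t(x_i)\rangle,\qquad\mathsf M=\frac1d\Psi_{-i}(\mathsf K_{-i}-zI)^{-1}\Psi_{-i}^\top .
\]
Set $\mathsf M=0$ when $\mathsf K_{-i}\not\succ zI$, so that $\mathsf M$ is always positive semidefinite and $\Fc_i$-measurable. By interlacing,
\[
 \tr\mathsf M=m-1+z\tr(\mathsf K_{-i}-zI)^{-1}\le51m .
\]
By (B1), the last term in the Schur formula is $\Ot(m/(nd))$. Each diagonal entry of $(\mathsf K-zI)^{-1}$ is therefore at most $(\frac1{20}-\ngl)^{-1}\le25$. This proves the claim, and $z=1/5$ gives the lemma.
\end{proof}

\section{Final bounds on training and generalization error}\label{sec:final}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sv}]
Proposition~\ref{prop:res} and Lemma~\ref{lem:sv} give the claims for $t\le T$. They also give $\|r(T)\|_\infty\le d^{-3}$.

Let $D=D(W_T)$, and let $\mathcal B$ be the Frobenius ball of radius $1/(2n\sqrt d)$ around $W_T$. Inside $\mathcal B$, the activation pattern of $x_i$ can change only on the $\Ot(1)$ units counted in (B5). The data matrix has squared norm at most $1.1m$. Summing over units, we get for $W\in\mathcal B$ and $v\in\RR^m$,
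\[
 \|D(W)v\|^2\le1.1m\|v\|^2,\qquad\|(D(W)-D)v\|^2\le\Ot(m/n)\|v\|^2\le\ngl\cdot\|Dv\|^2 .
\]
The last step uses Lemma~\ref{lem:sv}. In particular $s_m(D(W))^2\ge d/6$ on $\mathcal B$.

For a step inside $\mathcal B$ we have $r(t+1)=r(t)-\frac1m\bar D^\top D(W_t)r(t)$, where $\bar D$ is the average of $D(W)$ along the step. The matrix $\bar D$ obeys the same two bounds. Hence
\[
 \|r(t+1)\|^2\le\|r(t)\|^2-\frac{2-1.1-o(1)}m\|Dr(t)\|^2\le\Big(1-\frac\eta{10}\Big)\|r(t)\|^2 .
\]
Step $t$ has length at most $2\|r(t)\|/\sqrt m$. By induction, the steps after time $T$ have total length at most $40d^{-3}/\eta\le40nd^{-3}$, so they never leave $\mathcal B$. This proves Theorem~\ref{thm:sv}, the bound on $L(W_t)$, and convergence to an interpolating $W_\infty\in\Dc$.

Finally, $a(W_\infty)=a_T+\ngl=a^*+\ngl$ by Proposition~\ref{prop:res}. By (A2) and Lemma~\ref{lem:proj}, $\|W_\infty-W_0\|_F\le C\tau_0\sqrt n+2M$. So \eqref{eq:hlip} with exponent $2$ gives $\|h_{W_\infty}-h_{W_0}\|_{L^2}\le C\ell\tau_0+\ngl$. For $C_0$ large, the sum of these errors is at most $C/\ell$.
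\end{proof}

\section{Discussions}

\subsection{The role of the projection}
The projection serves only to keep \eqref{eq:div} true. The gradient steps move $W$ by about $\sqrt{m/d}$ in Frobenius norm. If this displacement were concentrated in a few directions, the units would become correlated and Lemma~\ref{lem:fresh} would fail. We expect that the displacement is spread out and that the projection is rarely active, but we have not proved this.

\subsection{The role of the noise}
The noise is needed only for Lemma~\ref{lem:com}. It is small compared with the weights, since it moves each unit by $O(\ell^{-2})$ in total. In Frobenius norm it is larger than the displacement due to the gradients. The argument uses isotropic noise, so it does not apply to minibatch noise, which lies in the span of the $m$ per-example gradients.

\subsection{Larger samples}
When $m\gg d^2$, the network needs more than $d$ units, and they can no longer be nearly orthonormal. Polynomials of higher degree then become as sensitive to the weights as the affine functions are here. Lemma~\ref{lem:com} still holds in that regime, but a stronger notion of diversity would be needed.

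\section{Conclusion}

For Gaussian inputs and subquadratic sample size, a noisy projected gradient method trains a ReLU network to zero loss from the standard initialization, with a number of weights within a polylogarithmic factor of the number of examples. Diversity controls the network at fresh inputs, and noise transfers that control to the training inputs. Whether plain gradient descent reaches the same width remains open.

\begin{thebibliography}{99}\small
\bibitem{Abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B.~McMahan, I.~Mironov, K.~Talwar and L.~Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J.\ Comput.}, 2012.
\bibitem{BAM} S.~Bombari, M.~H.~Amani and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
\bibitem{BELM} S.~Bubeck, R.~Eldan, Y.~T.~Lee and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS, 2020.
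\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv.\ Math.}, 2015.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{DPB} L.~Dana, L.~Pillaud-Vivien and F.~Bach. Convergence of shallow ReLU networks on weakly interacting data. NeurIPS, 2025.
\bibitem{Dan1} A.~Daniely. Neural networks learning and memorization with (almost) no over-parameterization. NeurIPS, 2020.
\bibitem{Dan2} A.~Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. Preprint, 2020.
\bibitem{Du} S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{Dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
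\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found.\ Comput.\ Math.}, 2020.
\bibitem{Mir} I.~Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{MZ} A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann.\ Statist.}, 2022.
\bibitem{Mou} W.~Mou, L.~Wang, X.~Zhai and K.~Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. COLT, 2018.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math.\ 1206, 1986.
\bibitem{PC} B.~Polaczyk and J.~Cyranka. Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052.
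\bibitem{Raz} A.~Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
\bibitem{SV} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann.\ Probab.}, 2013.
\bibitem{Tan} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math.\ J.}, 1979.
\bibitem{Tsi} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XLS} B.~Xie, Y.~Liang and L.~Song. Diverse neural network learns true target functions. AISTATS, 2017. arXiv:1611.03131.
\end{thebibliography}

\appendix

\section{Concentration at a fresh input: Proof of Lemma~\ref{lem:fresh}}\label{app:fresh}

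\paragraph{Part (a).}
Let $F=\langle\sgn Wx,Ux\rangle$ with $\|U\|_F=1$. It suffices to prove $\|F-\EE F\|_{L^q}\le C(q+\ell)$, and then to apply this to a multiple of $\diag(u)U$.

The covariance $WW^\top$ may be singular, so we first add a coordinate. Let $\xi\sim N(0,1)$ be independent of $x$, and put
\[
 \hat x=(x,\xi),\qquad\hat W=[W,u],\qquad\hat U=[U,0],\qquad\hat F=\langle\sgn\hat W\hat x,\hat U\hat x\rangle .
\]
By \eqref{eq:div}, $\hat W\hat W^\top\succeq\varsigma^2I$ for a constant $\varsigma>0$. We may therefore write $\hat x=x'+\varsigma\hat W^+g$, where $\hat W^+$ is the pseudoinverse, $g\sim N(0,I_n)$, and $x'$ is an independent centered Gaussian vector with covariance at most $I$. With $z=\hat Wx'$ and $A=\varsigma\hat U\hat W^+$,
\[
 \hat W\hat x=z+\varsigma g,\qquad\hat U\hat x=\hat Ux'+Ag,\qquad\|A\|_F\le1 .
\]
The function $\varphi(s)=\EE\sgn(s+\varsigma g_1)$ is odd and has bounded first and second derivatives. Put $\epsilon=\sgn(z+\varsigma g)-\varphi(z)$. Given $x'$, the pairs $(\epsilon_k,g_k)$ are independent and centered, with $|\epsilon_k|\le2$ and $\EE[\epsilon_kg_k\mid x']=\varsigma\varphi'(z_k)$. We have
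\[
 \hat F=\Phi(x')+\epsilon^\top\hat Ux'+\varphi(z)^\top Ag+\big(\epsilon^\top Ag-\EE[\epsilon^\top Ag\mid x']\big),
\]
where $\Phi(x')=\varphi(z)^\top\hat Ux'+\varsigma\sum_kA_{kk}\varphi'(z_k)$.

The vector $\varphi(z)$ is a centered Lipschitz image of a Gaussian vector, so its linear functionals are sub-Gaussian. By Minkowski's inequality, the Euclidean norms of $\hat Ux'$, $\hat U^\top\varphi(z)$ and $A^\top\varphi(z)$ have $L^q$ norm at most $C\sqrt q$. Each of the four terms of $\hat F$ then contributes at most $Cq$:
\begin{itemize}[nosep]
\item For the first, $\|\nabla\Phi\|\le C(\|\hat Ux'\|+\|\hat U^\top\varphi(z)\|+1)$. Apply the inequality $\|\Phi-\EE\Phi\|_{L^q}\le C\sqrt q\,(\EE\|\nabla\Phi\|^q)^{1/q}$ of \cite{Pis}.
\item For the second and third, use the sub-Gaussian Khintchine inequality given $x'$.
\item For the fourth, condition on $x'$. Use Bernstein's inequality on the diagonal. Off the diagonal, decouple and use Khintchine's inequality twice, as in the proof of the Hanson--Wright inequality \cite{Ver}.
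\end{itemize}
Hence $\PP(|\hat F-\EE\hat F|>s)\le Ce^{-cs}$ for all $s>0$.

Now $F=\hat F$ whenever $|\xi|<\min_k|w_k^\top x|$. For $0<\delta\le1$ we have $\PP(|\xi|<\delta)\ge\delta/2$ and $\PP(\min_k|w_k^\top x|<\delta)\le Cn\delta$. By the independence of $\xi$ and $x$,
\[
 \PP(|F-\EE\hat F|>s)\le Cn\delta+Ce^{-cs}/\delta .
\]
Taking $\delta=e^{-cs/2}$ gives the tail bound $Cne^{-cs/2}$. This integrates to $\|F-\EE\hat F\|_{L^q}\le C(q+\log n)$. Centering at $\EE F$ costs at most a factor of two.

\paragraph{Parts (b) and (c).}
We use the following inequality \cite{CDP}. If $z$ is a centered Gaussian vector whose covariance satisfies $\Sigma\preceq p\diag(\Sigma_{11},\dots,\Sigma_{nn})$, then
\[
 \EE\prod_kF_k(z_k)\le\prod_k\big(\EE F_k(z_k)^p\big)^{1/p}\qquad\text{for all measurable }F_k\ge0 .
\]
By \eqref{eq:div}, it applies to $z=Wx$ with a constant $p\ge1$. It remains true if $F_k$ also depends on the independent variable $g_k$: integrate out $g$ first and use Jensen's inequality.

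For (b), let $\omega_k=\omega(z_k,sg_k)$. Then $0\le\omega_k\le2s|g_k|\mathbf 1\{|z_k|\le s|g_k|\}$. As $z_k$ has bounded density, $\EE\omega_k^j\le s(Cs)^jj!$ for all $j\ge1$. So for $|\theta|\le c\sqrt n/s$,
\[
 \log\EE\exp\Big(\theta\sum_ku_k(\omega_k-\EE\omega_k)\Big)\le\frac1p\sum_k\log\EE e^{p\theta u_k(\omega_k-\EE\omega_k)}\le C\theta^2s^3 .
\]
Chernoff's bound gives (b).

For (c), let $X$ be the number of units with $|z_k|\le1/n$. Then $\EE e^X\le(1+Ce^p/n)^{n/p}\le C$, and Markov's inequality finishes the proof.\qed

\section{The effect of the projection: Proof of Lemma~\ref{lem:proj}}\label{app:proj}

By (A2), $\|N_t-W_0\|\le1/8$, so $N_t\in\Gc$. Since $\Pi$ is nonexpansive, $\|Z_{t+1}\|_F\le\|Z_t-\nabla_t\|_F$. This gives $\|Z_t\|_F\le M$.

Let $\lambda=\max\{16\nu,P/M\}\in(0,1]$. For $t_1\le t\le t_2$, put $U_t=N_t+(1-\lambda)Z_{t_1}$. Then
\[
 U_t-W_0=(1-\lambda)(W_{t_1}-W_0)+\lambda(N_{t_1}-W_0)+(N_t-N_{t_1}),
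\]
so $\|Q(U_t-W_0)\|\le1/4-\lambda/16$. Thus $\Gc$ contains the spectral-norm ball of radius $\lambda/16$ around $U_t$.

Let $E_t=W_t-U_t$, so that $E_{t+1}=E_t-\nabla_t+\Theta_t$. The projection satisfies $\langle\Theta_t,W_{t+1}-U\rangle\le0$ for every $U\in\Gc$. Maximizing over $U$ in the ball around $U_{t+1}$ gives $\langle\Theta_t,E_{t+1}\rangle\le-\frac\lambda{16}\|\Theta_t\|_*$. Hence
\[
 \|E_{t+1}\|_F^2+\tfrac\lambda8\|\Theta_t\|_*\le\|E_{t+1}-\Theta_t\|_F^2\le\big(\|E_t\|_F+\|\nabla_t\|_F\big)^2 .
\]
Since $\|E_{t_1}\|_F=\lambda\|Z_{t_1}\|_F\le\lambda M$, induction on $t$ gives
\[
 \|E_{t_2}\|_F^2+\frac\lambda8\sum_{t_1\le t<t_2}\|\Theta_t\|_*\le(\lambda M+P)^2\le4\lambda^2M^2 .
\]
Both claims follow, because $Z_{t_2}-Z_{t_1}=E_{t_2}-E_{t_1}$ and $\lambda M\le16\nu M+P$.\qed

\end{document}
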